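\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\def\bw{{\mathbf{w}}} \def\bx{{\mathbf{x}}} \def\by{{\mathbf{y}}}
\def\bX{{\mathbf{X}}} \def\bY{{\mathbf{Y}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{Online Erasures With Feedback Snooping:\\ A Short Proof of the Capacity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that Alice sends $n$ bits to Bob over a binary erasure channel with erasure probability $q$, while an online adversary (Calvin), who causally observes both ends of the channel, may erase up to $pn$ of them. Suresh, Ruzomberka and Love showed that with stochastic encoding and no transmitter feedback, the capacity is $(1-2p)(1-q)$ for $p\le 1/2$ and zero otherwise. We give a short, self-contained proof for all $p$ and $q$. The converse applies Markov's inequality to a single pair of codewords. For achievability, Bob outputs the only message consistent with what he received, and we show that one lightly attacked chunk of the codeword is enough to empty a short list of wrong messages. No earlier coding theorem is used, not even the case $q=0$.
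\end{abstract}

\section{Introduction}

Noise may be random, as in Shannon's model, or chosen with full knowledge of the codeword, as in Hamming's. Between the two is the \textit{online} or \textit{causal} adversary, who must act on each symbol before he sees the next \cite{LJD,DJLS}. If he can erase a fraction $p\le 1/2$ of the bits, the capacity under stochastic encoding is $1-2p$. The converse is due to Bassily and Smith \cite{BS}, and achievability to Chen, Jaggi and Langberg \cite{CJL}.

Suresh, Ruzomberka and Love \cite{SRL} placed a binary erasure channel BEC($q$) after the adversary and let him watch its past outputs, an ability they call \textit{feedback snooping}. Their main theorem says that the capacity becomes $(1-2p)(1-q)$. Its proof relies on a sampling proposition from \cite{BS} and on a series of claims from the appendix of \cite{CJL}.

This paper proves the theorem from first principles. We keep the attack of \cite{SRL} and, with fewer keys, the chunked random code of \cite{CJL}. Our contribution is a simpler analysis of each:
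\begin{itemize}
\item \textbf{One pair of codewords} - The attack needs a decoy that is near the true codeword and carries a different message. In \cite{SRL}, entropy estimates give distinct messages only with small probability, so the two requirements are handled together by applying Plotkin's bound to a large sample of codewords. A direct count shows that the messages differ with probability tending to one. The requirements can then be checked separately, on one pair.

\item \textbf{One chunk} - The decoders of \cite{CJL,SRL} find a point that satisfies two inequalities, list decode the prefix, and prune the list using the whole suffix. This calls for a distance property covering all suffixes and all short lists. We need a distance property only for two messages in one chunk, and a pigeonhole argument supplies a suitable chunk. Bob does not choose a decoding point or estimate how many erasures were adversarial.
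\end{itemize}

Several ideas used here come from earlier work. Waiting and then pushing towards a decoy drawn from the posterior goes back to \cite{LJD,DJLS,BS}. Our distance calculation is the averaging step in Plotkin's bound. Its consequence for a random pair of codewords appears in \cite{LJD,ZJLS}, and \cite{LJD} also counts prefixes to treat deterministic codes. The collision probability of the posterior is used for authentication in \cite{BPDK}. Pruning a list with keys drawn after the list is fixed is the central idea of \cite{CJL}, and starting the list once enough unerased bits have arrived follows \cite{delay}. Our pairwise property is a distance version of the small-overlap property of identification codes \cite{AD}.

Other related work includes efficient codes for $q=0$ \cite{LKJLS}, a capacity theorem for a class of state-deterministic channels \cite{ZJLS}, the journal sequel \cite{SRWL} to \cite{SRL}, and the monograph \cite{survey}. We did not have the full texts of \cite{LKJLS,SRWL,survey} for comparison. The bit-flip bounds of \cite{SRL} are not treated here.

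\section{Channel Model}

Fix $p,q\in[0,1]$. Alice has a message $u\in\{1,\dots,M\}$, where $M=\lceil 2^{nR}\rceil$. Using private randomness, she encodes it as $\bX\in\{0,1\}^n$. At time $i$, Calvin either \textit{erases} or \textit{spares} the bit $X_i$. His decision may depend on the code, on $X_1,\dots,X_i$, on Bob's past symbols $Y_1,\dots,Y_{i-1}$, and on his own randomness. He may erase at most $pn$ bits.

The BEC is described by i.i.d.\ Ber($q$) coins $Z_1,\dots,Z_n$, independent of the message and of all private randomness. If Calvin spares bit $i$ and $Z_i=0$, the bit is \textit{delivered} and $Y_i=X_i$. Otherwise $Y_i$ is the erasure symbol $\Lambda$. This is the channel BEC($q$)-ADV($p$)-FS of \cite{SRL}.

\textit{Notation and Definitions:} Bob's estimate is $\Gamma(\bY)$. The error probability $P_e$ is the maximum of $P(\Gamma(\bY)\ne u)$ over transmitted messages $u$ and strategies of Calvin. In particular, the strategy may be tailored to $u$. A rate $R>0$ is achievable if there are codes with $P_e\to0$ as $n\to\infty$. The capacity $C^E(p,q)$ is the supremum of the achievable rates, or zero if there are none. We use Hoeffding's inequality: a binomial variable $\Bin(m,\rho)$ deviates from its mean by at least $tm$ in a given direction with probability at most $e^{-2t^2m}$.

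We also use the fact that Calvin cannot foresee the coins. Suppose that positions are \textit{marked} in order, and that the decision to mark $i$ depends only on $Z_1,\dots,Z_{i-1}$ and on randomness independent of the coins. Let $F_{r,k}$ be the event that at least $r$ positions are marked and fewer than $k$ of the first $r$ have $Z_i=0$. Then
\begin{equation}\label{coins}
P(F_{r,k})\le P\big(\Bin(r,1-q)<k\big).
\end{equation}
To see this, append $r$ marked positions with fresh coins. Given that the next marked position is $i$, and given all earlier coins, $Z_i$ is still Ber($q$). So the first $r$ marked coins are i.i.d.\ Ber($q$).

\section{Results for Erasures}

\subsection{No Transmitter Feedback}

\begin{theorem}[{\cite[Theorem 1]{SRL}}]\label{main}
For all $p,q\in[0,1]$, with stochastic encoding allowed,
\[
C^E(p,q)=\max\{1-2p,0\}\,(1-q).
\]
\end{theorem}

\noindent\textit{Proof.} \textbf{Converse:}
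Let $R>\max\{1-2p,0\}(1-q)$. If $p>0$, choose $\lambda$ with
\[
\max\{1-2p,0\}<\lambda<1,\qquad \lambda(1-q)<R,
\]
and put $\beta=(1-\lambda)/(2p)<1$. If $p=0$, put $\lambda=1$ and $\beta=0$. Let $\ell=\lceil\lambda n\rceil$. Take any code of rate $R$ and a uniform message $U$. Calvin attacks as in \cite{SRL}:
\begin{itemize}
\item \textbf{Wait and Snoop}: He spares the first $\ell$ bits and observes $\bY_1=(Y_1,\dots,Y_\ell)$.
\item \textbf{Push}: He draws a fresh sample $(U',\bX')$ from the law of $(U,\bX)$ given $\bY_1$. While his budget lasts, he erases each bit $i>\ell$ with $X_i\ne X_i'$.
\end{itemize}
Given $\bY_1$, the pairs $(U,\bX)$ and $(U',\bX')$ are i.i.d. Let $D$ be the number of $i>\ell$ with $X_i\ne X'_i$.

\textit{The messages differ.} The set $\mathcal I$ of positions delivered in the first phase is independent of $U$. Given $\mathcal I$, the word $\bY_1$ has at most $2^{|\mathcal I|}$ values $\by$, and each event $\{U=u,\bY_1=\by\}$ has probability at most $1/M$. Summing over these values,
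\begin{equation}\label{guess}
\begin{split}
P(U'=U\mid\mathcal I)&\le\frac1M\sum_{\by}\sum_u P(U'=u\mid\bY_1=\by)\\
&\le 2^{|\mathcal I|-nR}.
\end{split}
\end{equation}
Since $|\mathcal I|/n\to\lambda(1-q)<R$ in probability, $P(U'=U)\to0$.

\textit{The codewords are often near.} Let $\pi_i=P(X_i=1\mid\bY_1)$. Then
\[
\E[D\mid\bY_1]=\sum_{i>\ell}2\pi_i(1-\pi_i)\le\frac{(1-\lambda)n}{2}.
\]
Hence $P(D>pn)\le\beta$, by Markov's inequality if $p>0$ and because $D=0$ if $p=0$. The event $G=\{U\ne U',\,D\le pn\}$ therefore has probability at least $1-\beta-o(1)$.

\textit{Bob cannot tell them apart.} Exchange $(U,\bX)$ with $(U',\bX')$, keeping $\bY_1$ and $Z_{\ell+1},\dots,Z_n$ fixed. This preserves the joint law of these variables and the event $G$. On $G$ it also preserves $\bY$, since every disagreement after time $\ell$ is erased. So the disjoint events $G\cap\{\Gamma(\bY)=U\}$ and $G\cap\{\Gamma(\bY)=U'\}$ are equally likely, and
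\begin{equation}\label{lower}
P_e\ge P(\Gamma(\bY)\ne U)\ge\frac{P(G)}2\ge\frac{1-\beta}{2}-o(1).
\end{equation}
Thus $R$ is not achievable.

\medskip
\textbf{Achievability:}
We may assume $p<1/2$ and $q<1$. Let $0<R<(1-2p)(1-q)$. Fix an integer $J$ so large that $\epsilon=1/J$ satisfies
\begin{equation}\label{slack}
R+\epsilon<(1-2p-6\epsilon)(1-q).
\end{equation}
Divide the block into $J$ consecutive chunks of $b=\lfloor\epsilon n\rfloor$ bits. Fewer than $J$ positions remain at the end; they carry zeros and are ignored. Let $K=n^3$. A codebook specifies a word $c_j(u,s)\in\{0,1\}^b$ for each chunk $j$, message $u$ and key $s\in\{1,\dots,K\}$.
\begin{itemize}
\item \textbf{Encoder:} At the start of chunk $j$, Alice draws a fresh uniform key $s_j$ and sends $c_j(u,s_j)$.
\item \textbf{Decoder:} A message is \textit{consistent} with $\by\in\{0,1,\Lambda\}^{Jb}$ if one of its $K^J$ codewords matches every unerased symbol of $\by$. Bob outputs a message consistent with his reception, say the smallest.
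\end{itemize}
The true message is always consistent, so Bob errs only if another one is too. Call two words of length $b$ \textit{close} if they differ in fewer than $(\frac12-\epsilon)b$ positions.

\begin{lemma}\label{code}
For all large $n$, some codebook has both of the following properties.
\begin{itemize}
\item[(a)] If $\by$ has at least $(R+\epsilon)n$ unerased symbols, fewer than $n$ messages are consistent with it.
\item[(b)] For every $j$ and all messages $u\ne v$, there are fewer than $n$ keys $s$ for which $c_j(u,s)$ is close to one of $c_j(v,1),\dots,c_j(v,K)$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose all words independently and uniformly. If the probabilities of some independent events sum to $\mu$, then at least $n$ of them occur with probability at most $\mu^n$, by a union bound over sets of $n$ events. We apply this twice.

For (a), fix $\by$. Different messages are consistent with $\by$ independently, and
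\[
\mu\le MK^J2^{-(R+\epsilon)n}\to0.
\]
For (b), fix $j,u,v$ and condition on the words of $v$. The events for different keys $s$ are independent, and Hoeffding's inequality gives
\[
\mu\le K^2e^{-2\epsilon^2b}\to0.
\]
There are at most $3^n+JM^2\le(J+1)4^n$ cases in all. For large $n$, each fails with probability at most $5^{-n}$, so some codebook fails in none.
\end{proof}

Fix such a codebook, a message $u$ and a strategy of Calvin. Call a chunk \textit{late} if at least $(R+\epsilon)n$ bits were delivered before it began, and \textit{early} otherwise. Call it \textit{light} if Calvin erases at most $(\frac12-2\epsilon)b$ of its bits. We show that, with high probability, one late light chunk suffices and there is such a chunk.

\begin{lemma}\label{one}
For each $j$, the probability that chunk $j$ is late and light and that Bob errs is at most $n^2/K+nKq^{\epsilon b}$.
\end{lemma}
\begin{proof}
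Condition on any history of the first $j-1$ chunks that makes chunk $j$ late. Call $v\ne u$ a \textit{rival} if it is consistent with the output so far, padded with erasures. By (a) there are fewer than $n$ rivals. Let $\mathcal W$ be the set of all words $c_j(v,s)$ of rivals, so that $|\mathcal W|\le nK$. If Bob errs, some word of $\mathcal W$ matches all delivered bits of chunk $j$.

The key $s_j$ is independent of the history. By (b), Alice's word $\bx=c_j(u,s_j)$ is close to a word of $\mathcal W$ with probability at most $n^2/K$. Condition on a key for which it is not, and fix $\bw\in\mathcal W$. Mark the positions of the chunk where $\bx$ and $\bw$ differ and Calvin spares the bit. If the chunk is light, at least
\[
(\tfrac12-\epsilon)b-(\tfrac12-2\epsilon)b=\epsilon b
\]
positions are marked. For $\bw$ to match, the BEC must erase all of them. By \eqref{coins} with $r=\lceil\epsilon b\rceil$ and $k=1$, the probability that the chunk is light and $\bw$ matches is at most $q^{\epsilon b}$. Now sum over $\bw\in\mathcal W$.
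\end{proof}

\begin{lemma}\label{exists}
The probability that no chunk is both late and light is at most $e^{-\Omega(n)}$, uniformly over messages and strategies.
\end{lemma}
\begin{proof}
Define the \textit{surplus} of a chunk as the number of bits Calvin spares in it minus the number he erases. By his budget, the total surplus is at least $Jb-2pn\ge(1-2p)n-J$.

The first chunk is always early; let $j_0$ be the last early one. Suppose that no late chunk is light. Each chunk after $j_0$ then has surplus below $4\epsilon b$, so together they contribute at most $4\epsilon n$. Chunk $j_0$ contributes at most $\epsilon n$. For large $n$, the chunks before $j_0$ thus have total surplus at least
\[
(1-2p-5\epsilon)n-J\ \ge\ r:=\lceil(1-2p-6\epsilon)n\rceil .
\]
So Calvin spared at least $r$ bits before chunk $j_0$. Fewer than $(R+\epsilon)n$ of them were delivered, because chunk $j_0$ is early. Apply \eqref{coins} with all spared positions marked. The probability in question is at most $P(\Bin(r,1-q)<(R+\epsilon)n)$, which is exponentially small by \eqref{slack} and Hoeffding's inequality.
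\end{proof}

Lemmas \ref{one} and \ref{exists} give
\begin{equation}\label{upper}
P_e\le J\left(\frac{n^2}{K}+nKq^{\epsilon b}\right)+e^{-\Omega(n)}.
\end{equation}
This tends to zero since $K=n^3$ and $q<1$, which proves Theorem \ref{main}. \hfill$\blacksquare$

\begin{rem}[Error above capacity]
Let $0<p\le1/2$, $q<1$ and $R=C^E(p,q)+\eta\le1-q$ with $\eta>0$. Letting $\lambda$ increase to $R/(1-q)$ in \eqref{lower} shows that every sequence of codes of rate $R$ has
\[
\liminf_{n\to\infty}P_e\ge\frac{\eta}{4p(1-q)}.
\]
The same holds for the average error. The corresponding bound in \cite{SRL} is $\eta^{O(1/\eta)}$.
\end{rem}

\begin{rem}[Error below capacity]
The choice $K=n^3$ uses $O(\log n)$ bits of private randomness and gives $P_e=O(1/n)$. Exponentially small error, as in \cite{SRL}, follows by taking $K=\lceil2^{\gamma n}\rceil$ instead. For small enough $\gamma>0$, both values of $\mu$ in Lemma \ref{code} still tend to zero, and every term of \eqref{upper} decays exponentially.
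\end{rem}

\subsection{With Transmitter Feedback}

Now let $X_i$ depend also on $Y_1,\dots,Y_{i-1}$, and write $C^E_f(p,q)$ for the capacity. This case already has a short proof in \cite{SRL}. We include it because it follows at once from \eqref{coins} and \eqref{guess}.

\begin{theorem}[{\cite[Theorem 2]{SRL}}]
For all $p,q\in[0,1]$, $C^E_f(p,q)=(1-p)(1-q)$.
\end{theorem}
\begin{proof}
\textbf{Converse:} Calvin erases the first $\lfloor pn\rfloor$ bits. The set $\mathcal I$ of all delivered positions is independent of the uniform message $U$, even with feedback. The count in \eqref{guess} gives $P(\Gamma(\bY)=U\mid\mathcal I)\le2^{|\mathcal I|-nR}$, and $|\mathcal I|/n\to(1-p)(1-q)$ in probability. So $P_e\to1$ at any larger rate.

\textbf{Achievability:} As in \cite{SRL}, Alice repeats each of her $\lceil nR\rceil$ message bits until it is delivered. Calvin spares at least $r=\lceil(1-p)n\rceil$ positions. Marking the spared positions in \eqref{coins} gives $P_e\le P(\Bin(r,1-q)<\lceil nR\rceil)$, which tends to zero when $R<(1-p)(1-q)$.
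\end{proof}

\section{Conclusion}

We have derived the erasure capacities of \cite{SRL} using only counting and the inequalities of Markov and Hoeffding. Without transmitter feedback, the factor $1-2p$ has a direct meaning: it is the least surplus of spared over erased bits, per channel use, that Calvin can leave. Once Bob's list is short, Calvin must erase about half of every chunk to keep a wrong message alive. Almost all of the surplus must therefore come earlier, and the BEC delivers a fraction $1-q$ of it. The converse of Theorem \ref{main} uses snooping to sample the decoy, so it does not determine the capacity without snooping, a question raised in \cite{SRL}.

\end{document}
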